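\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}

\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\LL{\mathcal L}
\def\Av{\mathcal A}
\def\imag{\mathop{\rm Im}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Input--output stability of operator-valued delay systems of retarded, neutral and advanced type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A necessary and sufficient condition is given for $(P(s)I+Q(s)e^{-sh}A)^{-1}$ to be bounded on the right half-plane, where $P$ and $Q$ are non-zero polynomials of any degrees, $h>0$, and $A$ is a closed operator on a Banach space. This extends a theorem of Alajyan and Partington on retarded systems; in the critical neutral case the new ingredient is an exact growth condition on the resolvent of $A$. Stability on $L^p$ is then studied for critical systems satisfying a non-degeneracy condition. For arbitrary bounded $A$, stability on $L^1$ and on $L^\infty$ is characterized by the summability of orbits. For matrices and power-bounded Hilbert space operators the exact range of $p$ is found, endpoints included. One consequence is that a scalar second-order neutral equation can be stable on $L^2$ and on no other $L^p$.
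\end{abstract}

\noindent {\bf 2020 Subject Classification:} 34K40, 42A45, 47A10, 47N70, 93D25

\section{Introduction}

For a scalar delay system of retarded type, stability is decided by the location of the poles \cite{BC,partington}. Alajyan and Partington \cite[Thm.~3.2]{AP} proved an operator version of this principle for
\[
\Delta(s)=P(s)I+Q(s)e^{-sh}A ,
\]
where $P$ and $Q$ are polynomials and $A$ acts on a Banach space $X$. Their theorem says that, if $A$ is bounded and $\deg P>\deg Q$, then $\Delta^{-1}$ exists and is bounded on the right half-plane $\CC_+$ if and only if
\begin{equation}\label{eq:S}
P(s)+\lambda Q(s)e^{-sh}\ne0\qquad(s\in\overline{\CC_+},\ \lambda\in\sigma(A)).
\end{equation}
They also give examples of the difficulties caused by an unbounded operator $A$ and by systems of neutral type.

This paper has two aims. The first is to remove both hypotheses. We allow a smoothing factor and consider
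\begin{equation}\label{eq:G}
G(s)=(s+1)^{n-d}\Delta(s)^{-1},\qquad n=\deg P,\quad m=\deg Q,
\end{equation}
with $h>0$ and $d\ge0$ real; the transfer function of \cite{AP} is the case $d=n$. Theorem~\ref{thm:main} determines when $G$ is bounded, for all degrees and every closed operator $A$. The most interesting case is the critical neutral one, in which the singularities of $G$ approach the imaginary axis. There \eqref{eq:S} must be supplemented by a sign condition on a certain polynomial $W$ and by a resolvent estimate with exponent $d/\mu$, where $\mu=2n-\deg W$.

The second aim is to pass from $H^\infty$ to stability on $L^p$. For $d>0$ the two notions agree outside the critical case. For critical systems with $\mu=2$, the smallest possible value, Theorem~\ref{thm:orbit} characterizes $L^1$ and BIBO stability for every bounded $A$. For the same systems, Theorem~\ref{thm:Lp} gives the exact range of $p$ when $A$, suitably normalized, is a matrix or a power-bounded Hilbert space operator. Unless the zeros of $P$ and $Q$ have the same sum, the threshold is the planar Bochner--Riesz index \cite{CS}, although the system has only one independent variable. For $\mu>2$ our results on $L^p$ are less complete (Proposition~\ref{prop:mu}).

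The closest earlier work on the critical case concerns scalar systems. Partington and Bonnet \cite{PB} obtained $H^\infty$ criteria in terms of degrees, and these were extended to commensurate delays and multiple chains of poles in \cite{BFP,NB}. Abusaksaka and Partington \cite{AbP} gave a test for BIBO stability; from them we take the idea of expanding in powers of $e^{-sh}$ and estimating each term in $L^1$. In Section~\ref{sec:hilbert} we use an estimate and a method of Rogers and Seeger \cite{RS}, and adapt Fefferman's argument for the ball multiplier \cite{F}.

Throughout, $X\ne\{0\}$ is a complex Banach space and $P$, $Q$ are non-zero complex polynomials. We write $r(A)$ for the spectral radius and $A^*$ for the Banach space adjoint. Positive constants $c$ and $C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\section{Stability in $H^\infty$}\label{sec:2}

Let $A$ be a closed operator with domain $D(A)$. We call the system \emph{$H^\infty$ stable} if $\Delta(s):D(A)\to X$ is bijective for all $s\in\CC_+$ with $Q(s)\ne0$, and $G$ is bounded on that set. When $A$ is bounded, $\Delta(s)$ is then invertible on all of $\overline{\CC_+}$, since a limit of invertible operators with uniformly bounded inverses is invertible. So this is the usual notion.

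Put
\[
R(s)=-\frac{Q(s)}{P(s)},\qquad \psi(s)=R(s)e^{-sh},\qquad b(s)=\frac{(s+1)^{n-d}}{P(s)} .
\]
For large $s\in\overline{\CC_+}$ we have
\begin{equation}\label{eq:factor}
G(s)=b(s)(I-\psi(s)A)^{-1},\qquad |b(s)|\asymp|s|^{-d}.
\end{equation}
Since $R'/R=O(1/|s|)$, we also have
\begin{equation}\label{eq:mono}
\frac{\partial}{\partial x}\log|\psi(x+iy)|<0\quad\text{when $|x+iy|$ is large.}
\end{equation}
We begin by finding which values $\psi$ takes. For real $y$ of large modulus let
\[
\beta(y)=\min\{|R(it)|:\ |t-y|\le 1+\pi/h\}.
\]

\begin{lem}\label{lem:cover}
\begin{enumerate}[(i)]
\item Every sufficiently small $z\ne0$ equals $\psi(s)$ for some $s\in\CC_+$ with $|s|\asymp\log(1/|z|)$.
\item If $m\ge n$ and $|y|$ is sufficiently large, then every $z$ with $1/|y|\le|z|\le\beta(y)$ equals $\psi(s)$ for some $s\in\overline{\CC_+}$ with $|s|\asymp|y|$.
\end{enumerate}
\end{lem}

\begin{proof}
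(i) On a suitable half-plane $\re s>x_0\ge2$ we have $R=e^L$, with $L$ analytic and $L(s)=O(\log|s|)$. Write $z=e^{-hw}$ with $|\imag w|\le\pi/h$. If $z$ is small, then the disc $|s-w|\le|w|/2$ lies in this half-plane, and $|L|<h|w|/2$ on it. By Rouch\'e's theorem $h(s-w)-L(s)$ has a zero in the disc, and there $\psi(s)=z$.

(ii) On the disc $|s-iy|\le|y|^{1/2}$ we have $R(s)=R(iy)e^{L(s)}$ with $L=O(|y|^{-1/2})$. Choose $w$ with $R(iy)e^{-hw}=z$ and $|\imag w-y|\le\pi/h$; then $0\le\re w\le C\log|y|$. By Rouch\'e's theorem $h(s-w)-L(s)$ has a zero $s=x+it$ with $|s-w|<1$, and again $\psi(s)=z$. Since $|t-y|\le1+\pi/h$, we have $|\psi(s)|\le\beta(y)\le|\psi(it)|$. Hence $x\ge0$ by \eqref{eq:mono}.
\end{proof}

When $m=n$ and $A$ is bounded we define
\[
T=R(\infty)A,\qquad W(y)=|P(iy)|^2-r(A)^2|Q(iy)|^2\quad(y\in\RR),
\]
and, if $W\not\equiv0$, we put $\mu=2n-\deg W$. The polynomial $W$ is the one that detects crossings of the axis in the Walton--Marshall method \cite{WM,AP}, for spectral values of largest modulus. Replacing $(Q,A)$ by $(Q/R(\infty),T)$ changes neither $\Delta$ nor $W$. In proofs about the case $m=n$ we therefore always assume that $R(\infty)=1$ and $A=T$.

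\begin{thm}\label{thm:main}
Let $A$ be a closed operator on $X$, and let $h>0$ and $d\ge0$. The system \eqref{eq:G} is $H^\infty$ stable if and only if $A$ is bounded and everywhere defined, \eqref{eq:S} holds, and one of the following conditions is satisfied:
\begin{enumerate}[(a)]
\item $m<n$, or else $m=n$ and $r(T)<1$;
\item $m=n$, $r(T)=1$, $W(y)>0$ whenever $|y|$ is sufficiently large, and
\begin{equation}\label{eq:res}
\sup_{|z|<1}\,(1-|z|)^{d/\mu}\,\|(I-zT)^{-1}\|<\infty;
\end{equation}
\item $m>n$, and $A^k=0$ for every integer $k>d/(m-n)$.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that the system is stable. By \eqref{eq:factor} and Lemma~\ref{lem:cover}(i), the resolvent $(\lambda-A)^{-1}$ exists for all large $\lambda$ and is $O(|\lambda|^{-1}\log^d|\lambda|)$. Let
\[
B_k=\frac1{2\pi i}\oint\lambda^k(\lambda-A)^{-1}\,d\lambda,
\]
the integral being taken round a large circle. Letting the radius tend to infinity shows that $B_{-1}=0$. Since $A$ is closed and $A(\lambda-A)^{-1}=\lambda(\lambda-A)^{-1}-I$, each $B_k$ maps $X$ into $D(A)$, and $AB_{-1}=B_0-I$. Thus $B_0=I$, so $D(A)=X$ and $A$ is bounded. Now $\Delta$ is invertible on $\overline{\CC_+}$, which is equivalent to \eqref{eq:S}.

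If $m<n$ there is nothing more to prove. If $m\ge n$, then Lemma~\ref{lem:cover}(ii) shows that, for large $|y|$, the operator $I-zA$ is invertible with
\begin{equation}\label{eq:annulus}
\|(I-zA)^{-1}\|\le C|y|^d\qquad\text{whenever } 1/|y|\le|z|\le\beta(y).
\end{equation}
For $m>n$ we have $\beta(y)\asymp|y|^{m-n}$. So $(I-zA)^{-1}$ is entire and is $O(|z|^{d/(m-n)})$ at infinity. Its Taylor coefficients are the $A^k$, and Cauchy's estimates give (c).

For $m=n$ we have $\beta(y)\to1$, so \eqref{eq:annulus} gives $r(T)\le1$. Suppose that $r(T)=1$. Then $I-zT$ is singular for some $z$ of modulus $1$, and therefore $\beta(y)<1$ for all large $|y|$. Now
\[
1-|R(it)|^2=W(t)/|P(it)|^2 .
\]
Thus the polynomial $W$ takes positive values arbitrarily far out in both directions, and so it is positive for all large $|t|$. It follows that
\begin{equation}\label{eq:gap}
1-|R(iy)|\asymp|y|^{-\mu},\qquad 1-\beta(y)\asymp|y|^{-\mu}.
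\end{equation}
Given $z$ with $|z|<1$ and $|z|$ close to $1$, we can by continuity choose a large $y$ with $\beta(y)=|z|$. Then \eqref{eq:annulus} and \eqref{eq:gap} give \eqref{eq:res}.

Conversely, if $A$ is bounded and \eqref{eq:S} holds, then $G$ is continuous on $\overline{\CC_+}$, so we need only bound \eqref{eq:factor} for large $s=x+iy$. In case (a), $\psi(s)$ stays in a compact disc on which $(I-zA)^{-1}$ is analytic. In case (c) the Neumann series terminates, and its terms are $O(|s|^{k(m-n)})$ with $k(m-n)\le d$. In case (b) we have $|\psi(s)|\le e^{-h/2}$ when $x\ge1$. When $0\le x\le1$, \eqref{eq:mono} and the positivity of $W$ give
\[
1-|\psi(s)|\ge1-|R(iy)|\ge c|y|^{-\mu},
\]
so that $\|(I-\psi(s)T)^{-1}\|\le C|y|^d$ by \eqref{eq:res}. In each case $G$ is bounded.
\end{proof}

\begin{rem}
(i) Conditions (a)--(c) do not involve $h$. Thus, for systems of all three types, the delay affects $H^\infty$ stability only through the scalar condition \eqref{eq:S}.

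(ii) By (c), nilpotent operators give the only exceptions to the rule that advanced systems are unstable. For instance, if $A^2=0$, then
\[
((s+1)I+s^2e^{-sh}A)^{-1}=\frac{I}{s+1}-\frac{s^2e^{-sh}A}{(s+1)^2}.
\]
\end{rem}

\section{Stability on $L^p$ spaces}\label{sec:3}

\subsection{General results}

From now on $A$ is bounded and $d>0$. For $1\le p\le\infty$ we call the system \emph{$L^p$ stable} if it is $H^\infty$ stable and
\[
\|\LL^{-1}(G\,\LL u)\|_p\le C\|u\|_p\qquad(u\in C_c^\infty((0,\infty),X)),
\]
where $\LL$ is the Laplace transform. BIBO stability is the case $p=\infty$.

For a bounded continuous function $\Phi$ on $\RR$, let $\Phi(D)$ denote the Fourier multiplier with symbol $\Phi$, and let $\|\Phi\|_{M_p}$ be its $L^p$ operator norm on Schwartz functions. By translation invariance and approximation, the inequality above says that $\|G(i\,\cdot)\|_{M_p}<\infty$. The pairing $\int\langle u(t),v(-t)\rangle\,dt$ shows that $\|\Phi\|_{M_p}=\|\Phi^*\|_{M_{p'}}$, where $1/p+1/p'=1$. Hence $L^p$ stability for $A$ is equivalent to $L^{p'}$ stability for $A^*$.

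In the proofs we rescale time so that $h=1$. This alters $b$ slightly, but preserves the property that we need: as $N\to\infty$, the function $N^db(iN\xi)$ converges to a non-zero multiple of $(i\xi)^{-d}$, with all derivatives, locally uniformly on $\RR\setminus\{0\}$.

The letter $N$ will denote a power of $2$. Fix a smooth function $\chi\ge0$, supported in $1/2<|\xi|<2$ and equal to $1$ on $[1,5/4]$, with $\sum_{j\in\ZZ}\chi(2^{-j}\xi)=1$ for $\xi\ne0$. Assume \eqref{eq:S}. For $N\ge N_0$, where $N_0$ is large, put
\[
G_N(y)=\chi(y/N)G(iy),\qquad \phi_{k,N}(y)=\chi(y/N)b(iy)R(iy)^k,
\]
and let $g_N$ and $\rho_{k,N}$ be the inverse Fourier transforms of these functions. If $r(A)|R(iy)|<1$ for large $|y|$, then
\begin{equation}\label{eq:series}
G_N(y)=\sum_{k\ge0}\phi_{k,N}(y)e^{-iky}A^k,\qquad g_N(t)=\sum_{k\ge0}\rho_{k,N}(t-k)A^k .
\end{equation}
The function $G(i\,\cdot)-\sum_{N\ge N_0}G_N$ is smooth and compactly supported, so it has an integrable kernel. By Fatou's lemma, an $H^\infty$ stable system is therefore $L^p$ stable as soon as the partial sums of $\sum G_N$ are bounded in $M_p$.

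The non-critical cases are routine.

\begin{prop}\label{prop:easy}
If \eqref{eq:S} holds together with (a) or (c) of Theorem~\ref{thm:main}, then the system is $L^p$ stable for $1\le p\le\infty$.
\end{prop}

\begin{proof}
In case (a) choose $t>0$ such that $t\,r(A)<1$ and $|R(iy)|\le t$ for large $|y|$. The function $\xi\mapsto\phi_{k,N}(N\xi)$ has $C^2$ norm at most $CN^{-d}(1+k)^2t^k$. The same bound therefore holds for $\|\rho_{k,N}\|_1$, and $\sum_N\|g_N\|_1<\infty$.

In case (c) we have $0\in\sigma(A)$, so $P$ has no zeros in $\overline{\CC_+}$. Thus $G$ is a finite sum of terms $(s+1)^{-\alpha}f(s)e^{-skh}A^k$, with $\alpha\ge0$ and $f$ a proper stable rational function. Each term is the Laplace transform of a finite measure.
\end{proof}

In the rest of this subsection and in the next we assume that
\begin{equation}\label{eq:C}
m=n,\quad r(T)=1,\quad \text{\eqref{eq:S} holds},\quad W(y)>0\text{ for large }|y|.
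\end{equation}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:easy}, this is the only case still undecided. Here $\mu$ is a positive even integer. Let $a$ be the sum of the zeros of $Q$ minus the sum of the zeros of $P$. There is a convergent expansion
\begin{equation}\label{eq:logR}
\log R(iy)=\frac{ia}{y}-\frac{\kappa}{y^2}+O(y^{-3}),
\end{equation}
and \eqref{eq:gap} shows that $a$ is real and that $\mu=2$ precisely when $\re\kappa>0$.

Suppose that $\mu=2$. Then $N^2(\log R(iN\xi)-ia/(N\xi))$ tends to $-\kappa/\xi^2$, with all derivatives, on the support of $\chi$. Consequently
\begin{equation}\label{eq:symbol}
\phi_{k,N}(N\xi)=N^{-d}\alpha_{k,N}(\xi)e^{iak/(N\xi)},\qquad \|\alpha_{k,N}\|_{C^j}\le C_je^{-ck/N^2}.
\end{equation}

\begin{lem}\label{lem:pulse}
Assume \eqref{eq:C} with $\mu=2$, and put $\Lambda_k=1+|a|k/N$ and $\epsilon=1/(1+64|a|)$. Then, for every $j\ge1$,
\begin{align}
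|\rho_{k,N}(t)|&\le CN^{1-d}e^{-ck/N^2}\Lambda_k^{-1/2}&&(t\in\RR),\label{eq:p1}\\
|\rho_{k,N}(t)|&\le C_jN^{1-d}e^{-ck/N^2}(N|t|)^{-j}&&(N|t|\ge8\Lambda_k),\label{eq:p2}\\
\|\rho_{k,N}\|_1&\le CN^{-d}e^{-ck/N^2}\Lambda_k^{1/2},\label{eq:p3}\\
\int_{-1/2}^{1/2}|\rho_{k,N}|&\ge cN^{-d}\Lambda_k^{1/2}&&(k\le\epsilon N^2).\label{eq:p4}
\end{align}
\end{lem}

\begin{proof}
With $\tau=ak/N$ we have
\[
\rho_{k,N}(t)=\frac{N^{1-d}}{2\pi}\int\alpha_{k,N}(\xi)e^{i(Nt\xi+\tau/\xi)}\,d\xi .
\]
The second derivative of the phase has modulus at least $|\tau|/4$, so van der Corput's lemma \cite[Ch.~VIII]{stein} gives \eqref{eq:p1}. If $N|t|\ge8\Lambda_k$, then the first derivative has modulus at least $N|t|/2$, and repeated integration by parts gives \eqref{eq:p2}. These two estimates imply \eqref{eq:p3}.

If $k\le\epsilon N^2$, then $8\Lambda_k\le N/4$, and $\|\rho_{k,N}\|_2^2\asymp N^{1-2d}$ by Plancherel's theorem. By \eqref{eq:p2}, at least half of this integral comes from $|t|\le1/2$. Dividing by the bound \eqref{eq:p1} gives \eqref{eq:p4}.
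\end{proof}

\begin{thm}\label{thm:orbit}
Let $X$ be a Banach space, and assume \eqref{eq:C} with $\mu=2$. Put $\gamma=d/2$ if $a=0$, and $\gamma=d/2-1/4$ if $a\ne0$. Then the system is $L^1$ stable if and only if
\begin{equation}\label{eq:orbit}
\sum_{k\ge0}(1+k)^{-\gamma}\|T^kx\|<\infty\qquad\text{for every }x\in X.
\end{equation}
It is BIBO stable if and only if $T^*$ satisfies the same condition on $X^*$.
\end{thm}

\begin{proof}
By duality it is enough to consider $L^1$. If \eqref{eq:orbit} holds, then the sum is at most $C\|x\|$, by the closed graph theorem. As $(1+k)^\gamma|z|^k\le C(1-|z|)^{-d/2}$, we obtain \eqref{eq:res}, and hence $H^\infty$ stability. Summing \eqref{eq:p3} over dyadic $N$ gives $\sum_N\|\rho_{k,N}\|_1\le C(1+k)^{-\gamma}$. Thus $\sum_N\int\|g_N(t)x\|\,dt\le C\|x\|$, and $L^1$ stability follows from Fubini's theorem.

Conversely, suppose that the system is $L^1$ stable, and let $\|x\|=1$. Let $I_N$ be the set of integers in $(\epsilon N^2/4,\epsilon N^2]$, and let $E_N=I_N+[-1/2,1/2]$. We claim that
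\begin{equation}\label{eq:claim}
\sum_N\int_{E_N}\|g_N(t)x\|\,dt<\infty .
\end{equation}
Take a Schwartz function $\eta$ with $\hat\eta=1$ on $[-2,2]$, and let $F$ be the output for the input $N_1\eta(N_1t)x$. Then $\|F\|_1\le C$ independently of $N_1$. For $N\le N_1$ we have $g_Nx=\chi_N*F$, where $\hat\chi_N=\chi(\cdot/N)$. A given point $t'$ lies within distance $1$ of boundedly many of the sets $E_N$, and for all the others $\int_{E_N}|\chi_N(t-t')|\,dt\le C/N$. So the sum of these integrals over $N$ is bounded uniformly in $t'$. This proves \eqref{eq:claim}, by Fubini's theorem and on letting $N_1\to\infty$.

Next we show that on $E_N$ only one term of \eqref{eq:series} matters at a time. By \eqref{eq:res} and Cauchy's estimates, $\|T^l\|\le C(1+l)^{d/2}$, and so $e^{-cl/N^2}\|T^l\|\le CN^d$. Let $k\in I_N$, $|t-k|\le1/2$ and $l\ne k$. Then
\[
8\Lambda_l\le N/4+8|a||l-k|/N\le N|l-k|/2\le N|t-l| .
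\]
Hence \eqref{eq:p2}, with $j=4$, gives
\[
\|g_N(t)x-\rho_{k,N}(t-k)T^kx\|\le CN^{-3}.
\]
Since $E_N$ has measure $O(N^2)$, these errors are summable in \eqref{eq:claim}. By \eqref{eq:p4} we conclude that
\[
\sum_N\sum_{k\in I_N}N^{-d}\Lambda_k^{1/2}\|T^kx\|<\infty .
\]
Finally, $N^{-d}\Lambda_k^{1/2}\asymp k^{-\gamma}$ for $k\in I_N$, and the sets $I_N$ cover all large integers.
\end{proof}

\begin{rem}
If the system is $L^p$ stable with $p<\infty$, then by causality an input $u$ and its output $x$ satisfy $\int_0^\tau\|x\|^p\le C^p\int_0^\tau\|u\|^p$ for every $\tau$. Integrating over level sets gives the same bound on $L^p(0,\infty,w(t)\,dt;X)$ for every non-increasing weight $w$. This includes the weights associated with Zen spaces in \cite[Sec.~2]{AP}.
\end{rem}

\subsection{Matrices and power-bounded operators}\label{sec:hilbert}

We say that $T$, with $r(T)=1$, has \emph{order $\nu$} in either of the following situations:
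\begin{itemize}
\item $X$ is a Hilbert space, $\sup_k\|T^k\|<\infty$, and $\nu=1$;
\item $X$ is a finite-dimensional Hilbert space, and $\nu$ is the size of the largest Jordan block of $T$ whose eigenvalue has modulus $1$.
\end{itemize}
The first class contains all normal and subnormal operators of spectral radius $1$. Both classes are preserved on taking adjoints.

In both situations $\|T^k\|\le C(1+k)^{\nu-1}$, and there are a number $\lambda$ of modulus $1$ and bounded sequences $(x_j)$, $(x_j')$ such that
\begin{equation}\label{eq:state}
\lim_{j\to\infty}\langle T^kx_j,x_j'\rangle=\binom{k}{\nu-1}\lambda^k\qquad(k\ge0).
\end{equation}
In the first situation we take $x_j=x_j'$ to be unit approximate eigenvectors for a boundary point $\lambda$ of the spectrum. In the second we take a multiple of the corner entry of a Jordan block. Define scalar symbols
\[
\Gamma_N(y)=\sum_k\binom{k}{\nu-1}\lambda^k\phi_{k,N}(y)e^{-iky}
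=\chi(y/N)\,b(iy)\,\frac{(\lambda\psi(iy))^{\nu-1}}{(1-\lambda\psi(iy))^{\nu}}
\]
and $\Gamma=\sum_{N\ge N_0}\Gamma_N$. They are pointwise limits of matrix coefficients of $G_N$ and $\sum G_N$. By dominated convergence and Fatou's lemma, $L^p$ stability therefore implies that
\begin{equation}\label{eq:scalar}
\|\Gamma\|_{M_p}<\infty\qquad\text{and}\qquad\sup_N\|\Gamma_N\|_{M_p}<\infty .
\end{equation}

Our first result holds for every $\mu$.

\begin{prop}\label{prop:mu}
Assume \eqref{eq:C}, and let $T$ have order $\nu$. The system is $H^\infty$ stable if and only if $d\ge\mu\nu$. If $d=\mu\nu$, it is neither $L^1$ stable nor BIBO stable. If $d>\mu\nu+1/2$, it is $L^p$ stable for $1\le p\le\infty$. In particular, $\Delta^{-1}$ is BIBO stable if and only if $n>\mu\nu$.
\end{prop}

\begin{proof}
The bound on $\|T^k\|$ and \eqref{eq:state} give $\max_{|z|=t}\|(I-zT)^{-1}\|\asymp(1-t)^{-\nu}$ as $t\to1$. So the first assertion follows from Theorem~\ref{thm:main}.

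Let $d=\mu\nu$. There are points $y_j\to\infty$ with $\lambda\psi(iy_j)>0$. By \eqref{eq:gap} we have $|\Gamma(y_j)|\ge c$, whereas $\Gamma(y_j+t)\to0$ for each fixed $t\in(0,1)$. Thus $\Gamma$ is not uniformly continuous, and is not the Fourier transform of a finite measure. This rules out $L^1$ stability and, by duality, BIBO stability.

Next put $K=N^\mu$. For $N/2\le|y|\le2N$ we have $1-|\psi(iy)|\asymp1/K$, and the argument of $\psi(iy)$ has derivative close to $-1$. We claim that every analytic $X$-valued function $\Phi(z)=\sum\Phi_kz^k$ on the unit disc satisfies
\[
\int_{N/2\le|y|\le2N}\|\Phi(\psi(iy))\|^2\,dy\le CN\sum_k\|\Phi_k\|^2e^{-ck/K}.
\]
Indeed, the integrand is at most the mean of $\|\Phi\|^2$ over the disc with centre $\psi(iy)$ and radius $c/K$. These discs lie in an annulus on which $1-|z|\asymp1/K$, and each $z$ is covered only for $y$ in a set of measure $O(N/K)$. The claim follows from Parseval's identity on circles.

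Applying this to $(I-zT)^{-1}x$ and its derivative, where $\|x\|=1$, we find that
\[
\|G_Nx\|_2+K^{-1}\|G_N'x\|_2\le CN^{1/2-d}K^{\nu-1/2}.
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|g_Nx\|_1\le CK^{1/2}\|(1+|t|/K)g_Nx\|_2\le CN^{\mu\nu+1/2-d}.
\]
This bounds $\|G_N\|_{M_1}$. The same bound holds in $M_\infty$ by duality, and in $M_p$ by interpolation. It is summable when $d>\mu\nu+1/2$. The last assertion follows because $n$ and $\mu\nu$ are integers.
\end{proof}

For the exact range of $p$ we need the one-dimensional case of an estimate of Rogers and Seeger.

\begin{prop}[{\cite[Prop.~3.1]{RS}}]\label{prop:RS}
Let $\varphi$ be a smooth real function with $\varphi''>0$ on an open set $U\subset\RR$, let $\eta\in C_c^\infty(U)$, and let $4<q<\infty$. Then
\[
\Big(\int_{-\Lambda}^{\Lambda}\|(\eta e^{i\tau\varphi})(D)f\|_q^q\,d\tau\Big)^{1/q}\le C\Lambda^{1/2-1/q}\|f\|_q\qquad(\Lambda\ge1).
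\]
\end{prop}

We also use the following standard facts for $1<p<\infty$; see \cite{grafakos,stein}. A bounded linear map between scalar $L^p$ spaces extends, with the same norm, to functions with values in a Hilbert space (Marcinkiewicz--Zygmund). In particular Proposition~\ref{prop:RS} and the Littlewood--Paley inequalities hold for $X$-valued functions. The Hardy--Littlewood maximal operator $M$, on $\RR$ or $\ZZ$, is bounded on $L^p(\ell^2)$, and the sharp maximal function satisfies $\|f\|_p\le C\|f^\#\|_p$ for $f\in L^p$ (Fefferman--Stein).

\begin{thm}\label{thm:Lp}
Assume \eqref{eq:C} with $\mu=2$, and let $T$ have order $\nu$. Put
\[
\theta=d-2\nu,\qquad\delta(p)=2\left|\frac1p-\frac12\right|-\frac12 .
\]
Then the system is $L^p$ stable if and only if the condition in the following table holds.
\[
\begin{array}{l|c|c}
 & a=0 & a\ne0\\ \hline
p=2 & \theta\ge0 & \theta\ge0\\
4/3\le p\le4,\ p\ne2 & \theta\ge0 & \theta>0\\
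1<p<4/3\ \text{ or }\ 4<p<\infty & \theta\ge0 & \theta\ge\delta(p)\\
p=1\ \text{ or }\ p=\infty & \theta>0 & \theta>1/2
\end{array}
\]
\end{thm}

\begin{proof}
By Proposition~\ref{prop:mu} the condition $\theta\ge0$ is always necessary, and by Plancherel's theorem it suffices when $p=2$. We assume it from now on. Condition \eqref{eq:orbit} holds if $\gamma>\nu$. Conversely, its uniform version together with \eqref{eq:state} forces $\gamma>\nu$. The same applies to $T^*$, so the last row follows from Theorem~\ref{thm:orbit}.

Now let $1<p<\infty$; by duality we may replace $p$ by $p'$ when convenient. Fix $\tilde\chi\in C_c^\infty(\RR\setminus\{0\})$ equal to $1$ on the support of $\chi$. For an $X$-valued Schwartz function $f$ put
\[
f_N=\tilde\chi(D/N)f,\qquad F_N=G_N(D)f=G_N(D)f_N .
\]

\medskip\noindent
\emph{Step 1: sufficiency when $a=0$.} Here $\Lambda_k=1$, so Lemma~\ref{lem:pulse} gives $|\rho_{k,N}(t)|\le CN^{1-d}e^{-ck/N^2}(1+N|t|)^{-2}$. Since $d\ge2\nu$, it follows that
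\[
\|F_N(t)\|\le CN^{-2}\sum_{k\ge0}e^{-ck/N^2}(M\|f_N\|)(t-k)\le C\,(M_\ZZ M\|f_N\|)(t),
\]
where $M_\ZZ$ is the discrete maximal operator acting along each coset $t+\ZZ$. Both maximal operators are bounded on $L^p(\RR,\ell^2)$. The Littlewood--Paley inequalities now give $\|\sum F_N\|_p\le C\|f\|_p$.

In the remaining steps $a\ne0$.

\medskip\noindent
\emph{Step 2: sufficiency for $2<p\le4$.} We first show that
\begin{equation}\label{eq:single}
\|G_N\|_{M_q}\le CN^{\delta(q)-\theta}\qquad(4<q<\infty).
\end{equation}
Let $U_\tau$ be the multiplier with symbol $\tilde\chi(y/N)e^{i\tau N/y}$. Apply Proposition~\ref{prop:RS} to $\varphi(\xi)=1/|\xi|$ on each half-line. After a dilation and H\"older's inequality we obtain
\[
\int_{-\Lambda}^\Lambda\|U_\tau f\|_q\,d\tau\le C\Lambda^{1+\delta(q)}\|f\|_q\qquad(\Lambda\ge1).
\]
If $|\tau-ak/N|\le1$, then \eqref{eq:symbol} expresses $\phi_{k,N}(D)$ as the product of $U_\tau$ and a multiplier of norm at most $CN^{-d}e^{-ck/N^2}$. Therefore
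\[
\|F_N\|_q\le CN^{-d}\sum_{k\ge0}(1+k)^{\nu-1}e^{-ck/N^2}\int_{|\tau-ak/N|\le1}\|U_\tau f\|_q\,d\tau .
\]
Each $\tau$ belongs to $O(N)$ of these intervals. So the terms with $(j-1)N^2\le k<jN^2$ contribute at most
\[
CN^{-d}(jN^2)^{\nu-1}e^{-cj}N(jN)^{1+\delta(q)}\|f\|_q ,
\]
and summing over $j\ge1$ proves \eqref{eq:single}.

If $\theta>0$, choose $q>4$ with $\delta(q)<\theta$. Interpolating between \eqref{eq:single} and $\|G_N\|_{M_2}\le CN^{-\theta}$ gives $\sum_N\|G_N\|_{M_p}<\infty$ for $2<p\le4$.

\medskip\noindent
\emph{Step 3: sufficiency for $4<p<\infty$ and $\theta\ge\delta(p)$.} To add the dyadic pieces without loss we use the sharp function, following the method of \cite[Sec.~5]{RS}. Write
\[
\Av_rF(t)=\frac1{2r}\int_{t-r}^{t+r}\|F\|,\qquad\Omega_rF(t)=\inf_{x\in X}\Av_r(F-x)(t).
\]
We claim that
\begin{equation}\label{eq:local}
\|\Av_rF_N\|_\infty\le Cr^{-1/2}N^{-\theta}\|f\|_\infty\qquad(0<r\le1).
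\end{equation}
To estimate $\Av_r(\rho_{k,N}*f)(t-k)$, split $f$ into its restrictions to the interval with centre $t-k$ and radius $1+8\Lambda_k/N$ and to the complement. By the Cauchy--Schwarz inequality and Plancherel's theorem, the first part contributes at most
\[
Cr^{-1/2}N^{-d}e^{-ck/N^2}(1+k/N^2)^{1/2}\|f\|_\infty .
\]
By \eqref{eq:p2}, the second contributes at most $CN^{-d}e^{-ck/N^2}\|f\|_\infty$. Multiplying by $\|T^k\|$ and summing over $k$ gives \eqref{eq:local}.

Fix $q\in(4,p)$. The constant in \eqref{eq:local} is $CN^{\delta(\infty)-\theta}(Nr)^{-1/2}$, and $\delta$ is affine in $1/p$ for $p\ge4$. Interpolation with \eqref{eq:single} therefore gives
\begin{equation}\label{eq:gain}
\|\Av_rF_N\|_p\le C(Nr)^{-\varepsilon}\|f_N\|_p\qquad(0<r\le1),
\end{equation}
where $\varepsilon=(1-q/p)/2>0$. On the other hand $\Omega_rF_N\le2r\Av_r(F_N')$, and $\|F_N'\|_p\le CN\|f_N\|_p$ by Bernstein's inequality and \eqref{eq:single}. Thus
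\[
\|\Omega_rF_N\|_p\le C\min\{Nr,(Nr)^{-\varepsilon}\}\|f_N\|_p\qquad(0<r\le1).
\]
Let $F$ be a finite sum of the $F_N$. Since $\Omega_r$ is subadditive, writing $r=2^j/N$ gives
\[
\sup_{r\le1,\ r\text{ dyadic}}\Omega_rF\le\sum_{j\in\ZZ}\Big(\sum_{N\ge2^j}(\Omega_{2^j/N}F_N)^p\Big)^{1/p}.
\]
The right-hand side has $L^p$ norm at most $C(\sum_N\|f_N\|_p^p)^{1/p}$. This is at most $C\|f\|_p$, by interpolation between the exponents $2$ and $\infty$. For $r\ge1$ we have $\Omega_rF\le CM(\Av_1F)$, and $\|\Av_1F\|_p\le C\|f\|_p$ by \eqref{eq:gain}. The sharp function of $t\mapsto\|F(t)\|$ is at most a constant times the supremum of $\Omega_rF$ over dyadic $r$. Hence $\|F\|_p\le C\|f\|_p$.

\medskip\noindent
\emph{Step 4: necessity of $\theta\ge\delta(p)$ for $p>4$.} Define a scalar input $u$ by
\[
\hat u(y)=\sum_{N^2\le l<2N^2}\overline{\lambda^l\phi_{l,N}(y)e^{-ily}} .
\]
For these $l$ we have $\Lambda_l\asymp N$, so $|\rho_{l,N}(t)|\le CN^{1/2-d}(1+|t|)^{-2}$. Since $|u(t)|\le\sum_l|\rho_{l,N}(-t-l)|$, we get $\|u\|_p\le CN^{1/2-d+2/p}$.

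Let $v=\Gamma_N(D)u$, and fix a small $\eta>0$. For integers $0\le j\le\eta N$ and real $|x|\le\eta/N$, consider
\[
v(j+x)=\frac1{2\pi}\sum_{l,k}\binom{k}{\nu-1}\lambda^{k-l}\int\phi_{k,N}(y)\overline{\phi_{l,N}(y)}\,e^{iy(j+x-k+l)}\,dy .
\]
When $k=l+j$, the integrand is $|\phi_{l,N}(y)|^2R(iy)^je^{ixy}=|\phi_{l,N}(y)|^2(1+O(\eta))$. Since $\int|\phi_{l,N}|^2\asymp N^{1-2d}$, the sum of these terms has modulus at least $cN^{2\nu+1-2d}$. When $k\ne l+j$, \eqref{eq:symbol} and two integrations by parts bound the integral by
\[
CN^{1-2d}e^{-ck/N^2}(N|k-l-j|)^{-2},
\]
so these terms total $O(N^{2\nu-1-2d})$. The points $j+x$ fill a set of measure at least $2\eta^2$. Thus $\|v\|_p\ge cN^{2\nu+1-2d}$ for large $N$, whence $\|\Gamma_N\|_{M_p}\ge cN^{\delta(p)-\theta}$. By \eqref{eq:scalar}, stability requires $\theta\ge\delta(p)$.

\medskip\noindent
\emph{Step 5: instability for $\theta=0$ and $1<p<2$.} Suppose that \eqref{eq:scalar} holds. As in Fefferman's argument \cite{F}, we derive a vector-valued inequality in two dimensions and contradict it with a Kakeya set. The two variables are the position within a delay interval and the slow time $t/N^2$.

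Take finitely many $\xi_j\in[1,5/4]$, and put $v_j=a\xi_j^{-2}$ and $\kappa_j=\xi_j^{-2}\re\kappa$. Choose $y_j=N\xi_j+O(1)$ with $\lambda\psi(iy_j)>0$. For fixed $l\in\ZZ$ and $y=y_j+2\pi l+\omega/N^2$, the expansion \eqref{eq:logR} gives
\[
N^2(1-\lambda\psi(iy))\to\kappa_j+i(\omega+2\pi lv_j)\qquad(N\to\infty),
\]
locally uniformly in $\omega\in\RR$. Since $d=2\nu$, it follows that
\begin{equation}\label{eq:limit}
\Gamma_N(y)\to b_j\,(\kappa_j+i(\omega+2\pi lv_j))^{-\nu},
\end{equation}
where $b_j=\lim N^db(iN\xi_j)$ satisfies $|b_j|\asymp1$. Apart from the factor $b_j$, this limit is the symbol of the operator
\[
H_jf(x,t)=\frac1{(\nu-1)!}\int_0^\infty\tau^{\nu-1}e^{-\kappa_j\tau}f(x-v_j\tau,t-\tau)\,d\tau
\]
on the cylinder $Z=(\RR/\ZZ)\times\RR$.

Let each $f_j$ be a finite sum of functions $e^{2\pi ilx}\varphi(t)$ with $\hat\varphi\in C_c^\infty$, and put $u_j(t)=e^{iy_jt}f_j(t,t/N^2)$. By \eqref{eq:limit},
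\[
\Gamma_N(D)u_j(t)=e^{iy_jt}\big(b_j(H_jf_j)(t,t/N^2)+o(1)\big)
\]
uniformly in $t$. The Marcinkiewicz--Zygmund theorem gives, for each $L>0$,
\[
N^{-2}\int_{|t|\le LN^2}\Big(\sum_j|\Gamma_N(D)u_j|^2\Big)^{p/2}dt\le CN^{-2}\int_\RR\Big(\sum_j|u_j|^2\Big)^{p/2}dt .
\]
Splitting the integrals into unit intervals turns them into Riemann sums for integrals over $Z$. Letting $N\to\infty$ and then $L\to\infty$, we obtain
\begin{equation}\label{eq:meyer}
\Big\|\Big(\sum_j|H_jf_j|^2\Big)^{1/2}\Big\|_{L^p(Z)}\le C\Big\|\Big(\sum_j|f_j|^2\Big)^{1/2}\Big\|_{L^p(Z)} .
\end{equation}
Here $C$ is independent of the family $(\xi_j)$, and by density \eqref{eq:meyer} holds for all $f_j\in L^p(Z)$. Because $a\ne0$, the slopes $v_j$ may be chosen freely in a fixed interval $[v_0,v_0+\eta]$ with $0<\eta\le1/4$.

We finish with a standard Kakeya construction (compare \cite{keich}). For $J\ge1$ and $\zeta\in\{0,1\}^J$ put
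\[
\ell_\zeta(t)=\sum_{j=1}^J\zeta_j2^{-j}(t-j/J),\qquad S_\zeta=\{(x,t):0\le x-\ell_\zeta(t)<2^{-J}\}.
\]
If $(k-1)/J\le t\le k/J$, then changing the digits after the $k$th moves $\ell_\zeta(t)$ by at most $3\cdot2^{-k}/J$. So the section of $\bigcup S_\zeta$ at time $t$ has length at most $3/J+2^{k-J}$, and the part of $\bigcup S_\zeta$ with $0\le t\le1$ has area at most $5/J$. If $2\le t\le3$ and $\zeta$, $\zeta'$ first differ in the $k$th digit, then
\[
|\ell_\zeta(t)-\ell_{\zeta'}(t)|\ge(t-k/J)\Big(2^{-k}-\sum_{k<j\le J}2^{-j}\Big)\ge2^{-J}.
\]
Thus the parts of the strips with $2\le t\le3$ are disjoint, and they lie in $0\le x\le3$.

Map the strips into $Z$ by $(x,t)\mapsto(\eta x+v_0t,t)$; the images have slopes in $[v_0,v_0+\eta]$. Let $H_\zeta$ be the operator belonging to the slope of the image of $S_\zeta$, and let $f_\zeta$ be the indicator function of the part of this image with $0\le t\le1$. Then $H_\zeta f_\zeta\ge c$ on the part with $2\le t\le3$. These latter parts are disjoint and have total area $\eta$, so the left-hand side of \eqref{eq:meyer} is at least $c\eta^{1/p}$. By H\"older's inequality the right-hand side is at most $C(5\eta/J)^{1/p-1/2}\eta^{1/2}$. This is a contradiction for large $J$.
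\end{proof}

\begin{rem}
Two questions about the critical case are not settled here. One is the exact range of $p$ for operators of order $\nu$ when $\mu>2$ and $\mu\nu\le d\le\mu\nu+1/2$. The other is a criterion for $1<p<\infty$ that is valid for every Banach space operator.
\end{rem}

\subsection{Examples}

We end with four applications of the results above.

\begin{ex}\label{ex:1}
Let $P(s)=(s+1)^n$, $Q(s)=s^n$ and $d=n\ge1$, and suppose that $r(A)=1$. Since $|Q|<|P|$ on $\overline{\CC_+}$, condition \eqref{eq:S} holds for every $h>0$. Also $T=-A$, $\mu=2$ and $a=n$. By Theorem~\ref{thm:main}, the system is $H^\infty$ stable if and only if
\[
\|(I-zA)^{-1}\|\le C(1-|z|)^{-n/2}\qquad(|z|<1).
\]
For $n=2$ this is the Kreiss resolvent condition. It holds for the identity and fails for a $2\times2$ Jordan block with the same spectrum.

Taking $n=2$ and $A=1$ in Theorem~\ref{thm:Lp}, we find that
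\[
\ddot x(t)+2\dot x(t)+x(t)+\ddot x(t-h)=u(t)
\]
is $L^p$ stable if and only if $p=2$.
\end{ex}

\begin{ex}
Let $P(s)=(s+1)^2$, $Q(s)=(s+1)^2+1$, $A=1$, $d=2$ and $0<h\le1/2$. Then $W(y)=2y^2-3$, $\mu=2$ and $a=0$. To check \eqref{eq:S}, suppose that $1+(s+1)^{-2}=-e^{sh}$ with $s=x+iy$ and $x\ge0$. Comparing moduli gives $xh\le\log2$ and $y^2\le(x+1)^2+1/2$, while comparing real parts gives $|y|h\ge\pi/2$. Hence $\pi/2\le\log2+5h/4$, which is false. By Theorem~\ref{thm:Lp} the system is $L^p$ stable if and only if $1<p<\infty$. Its equation differs from the preceding one only in terms of lower order.
\end{ex}

\begin{ex}
The transfer function
\[
\frac1{(s+1)^k(s+1+se^{-s})}
\]
is studied for integer $k$ in \cite{PB,AbP}. For real $k\ge0$ we have $\mu=2$, $a=1$ and $\theta=k-1$. So it is $H^\infty$ stable exactly when $k\ge1$, and BIBO stable exactly when $k>3/2$. For $k=5/4$, say, it is $L^p$ stable if and only if $8/7\le p\le8$.
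\end{ex}

\begin{ex}
Take $n=3$ in Example~\ref{ex:1}, so that $\gamma=5/4$, and let $A$ be the weighted shift on $\ell^2$ given by
\[
Ae_j=\Big(\frac{j+1}{j}\Big)^{1/3}e_{j+1}\qquad(j\ge1).
\]
Shifts of this kind are studied in \cite{BBMP}. We have $\|A^k\|=\|A^ke_1\|=(k+1)^{1/3}$, so $r(A)=1$ and \eqref{eq:orbit} fails. On the other hand,
\[
\sum_{k<K}\|A^{*k}x\|^2=\sum_j|x_j|^2\sum_{k<\min(j,K)}\Big(\frac{j}{j-k}\Big)^{2/3}\le CK\|x\|^2,
\]
as one sees by treating $j\le2K$ and $j>2K$ separately. Hence $\sum_{k<K}\|A^{*k}x\|\le CK\|x\|$, and $A^*$ satisfies \eqref{eq:orbit}. By Theorem~\ref{thm:orbit} the system is BIBO stable but not $L^1$ stable.
\end{ex}

\end{document}
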